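# A SHORT PROOF OF THE CONJUGACY OF BETA PROCESSES AND OTHER LÉVY PRIORS FOR CENSORED LIFETIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort (1990) found the posterior distribution of a cumulative hazard, given right-censored data, when the prior is a pure jump process with independent increments, jumps at most 1, finite mean and finitely many fixed discontinuities. He deduced that beta processes form a conjugate class. We prove these results from the exponential formula for a Poisson process and the rule $d(e^{-\Lambda})=-e^{-\Lambda}d\Lambda$. No Palm calculus, change of measure, martingale theory or discretization of time is used. One identity covers censored observations, ties, and deaths at fixed and at new jump times. The jump measures need no densities and no continuity in time. The same proof gives the posterior in the Cox model with locally bounded covariates.

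*AMS subject classifications.* Primary 62C10; secondary 60G57.

*Key words and phrases.* Beta process, censoring, conjugate prior, cumulative hazard, neutral to the right.

## 1. Introduction and summary

Suppose $n$ lifetimes have an unknown cumulative hazard $A$, and that $dN(t)$ of the $Y(t)$ individuals at risk at time $t$ are seen to die then. If time is discrete and the jumps of $A$ are independent a priori, Bayes' rule multiplies the distribution of the jump $s$ at time $t$ by

$$
L(t,s)=s^{dN(t)}(1-s)^{Y(t)-dN(t)}. \tag{1.1}
$$

The main theorem of Hjort (1990) says that the same factor updates a Lévy process prior in continuous time (his Theorems 4.1 and 4.2), so that a beta process remains a beta process (his Corollary 4.1). The difficulty is to condition on a death at a time where the prior has no fixed jump, an event of probability zero.

Doksum (1974) and Ferguson and Phadia (1979) had obtained corresponding results for $-\log(1-F)$, where $F$ is the lifetime distribution. Hjort works with Laplace transforms and separates three cases. He reduces the hard one to an integral identity, for whose proof he refers to a research report [Hjort (1984)]. Kim (1999) extended the theorem to counting processes, and Ghosal and van der Vaart [(2017), Theorem 13.15] give a textbook account. Brück (2025) treats a larger class of priors through de Finetti's theorem and conditional laws of min-infinitely divisible sequences.

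The shortest earlier proof known to me is that of James (2002, 2006). It represents $A$ by a Poisson process and applies two further results, both stated in James [(2005), Propositions 2.1 and 2.2]. One is an exponential change of measure. The other is a Palm disintegration, indexed by the partition of the sample into ties. Fixed jumps of the prior are added afterwards.

We keep the Poisson representation and need neither of the two further results. A Laplace test function and a survival probability are both products over the jumps of $A$. The expectation of their product is therefore an explicit exponential, and differentiating it in time gives the joint density. This density has the same form as the expression one started from, so the step can be repeated for each individual. One division then gives the posterior.

The theorem is Hjort's, and the use of Laplace transforms to identify the posterior goes back to him and to Ferguson and Phadia. What is offered here is the short derivation in Lemma 3.1 and the induction that follows it.

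Section 2 describes the priors and Section 3 contains the proof. Section 4 carries it over to Cox regression, and Section 5 has some further remarks. The exponential formula is proved in the Appendix, so no result from the papers above is assumed.

## 2. Lévy processes as cumulative hazards

**2.1. *The prior and its product formula.*** A prior is specified by three objects:

- a finite set $M\subset(0,\infty)$ of fixed jump times;
- a continuous nondecreasing function $H$ on $[0,\infty)$ with $H(0)=0$;
- measures $\rho_t$ on $[0,1]$, measurable in $t>0$, such that $\rho_t$ is a probability measure for $t\in M$ and $\rho_t\{0\}=0$ for $t\notin M$.

Write $\rho_t(g)=\int g(t,s)\,\rho_t(ds)$, so that $\rho_t(s)$ is the first moment. We assume

$$
\rho_t(s)<\infty\quad\text{and}\quad\int_0^t\rho_z(s)\,dH(z)<\infty\qquad\text{for all }t>0. \tag{2.1}
$$

Let $\Pi$ consist of the points $(t,s)$ of a Poisson process with mean measure $\rho_t(ds)\,dH(t)$, together with independent points $(t,S_t)$, $t\in M$, where $S_t\sim\rho_t$. Put

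$$
A(x)=\sum_{(t,s)\in\Pi,\ t\le x}s,\qquad
1-F(x)=\prod_{[0,x]}(1-dA)=\prod_{(t,s)\in\Pi,\ t\le x}(1-s). \tag{2.2}
$$

We call $A$ a *Lévy process with parameters* $(M,H,\rho)$.

A *test function* is a measurable function $g(t,s)$ with values in $[0,1]$. For such a $g$, and a finite set $D\subset(0,\infty)$ on which $\rho_t(g)$ is finite, define

$$
Z(g)=\prod_{(t,s)\in\Pi}g(t,s),\qquad
\Phi_D(g)=\Big[\prod_{t\in D}\rho_t(g)\Big]\exp\Big\{-\int_0^\infty\rho_t(1-g)\,dH(t)\Big\}.
$$

Clearly $Z(g)Z(h)=Z(gh)$. The classical exponential formula (Lemma A.1) reads

$$
E\,Z(g)=\Phi_M(g). \tag{2.3}
$$

REMARK 2A. For $g=e^{-\theta(t)s}$ we have $Z(g)=\exp(-\int\theta\,dA)$. Take $\rho_t(ds)=a(s,t)\,ds$ off $M$ and $\rho_{t_j}(ds)=f_j(s)\,ds$ for $t_j\in M$. Then (2.3) is the Laplace transform (4.6) by which Hjort defines his priors, so all of them are included. His assumptions give the first part of (2.1) only outside a $dH$-null set disjoint from $M$. On that set we put $\rho_t=0$. This does not change the prior, and by (3.6) below there is almost surely no death in such a set.

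**2.2. *Beta processes.*** Let $A_0$ be finite, nondecreasing and right continuous, with $A_0(0)=0$ and finitely many jumps $A_0\{t\}$, each at most 1. Let $c$ be a positive measurable function; zeros of $c$ are treated in Remark 3B. Take $M$ to be the set of jump times of $A_0$, take $H$ to be its continuous part, and let

$$
\rho_t=\begin{cases}
c(t)\,s^{-1}(1-s)^{c(t)-1}\,ds, & t\notin M,\\[2pt]
\text{beta}\big(c(t)A_0\{t\},\ c(t)(1-A_0\{t\})\big), & t\in M.
\end{cases} \tag{2.4}
$$

Here beta$(a,0)$ and beta$(0,b)$ are the unit masses at 1 and at 0. We write $A\sim\text{beta}\{c,A_0\}$.

Since $\rho_t(s)$ equals 1 off $M$ and $A_0\{t\}$ on $M$, condition (2.1) holds. Hence the process exists and its paths are cumulative hazards, as asserted in Hjort's Theorem 3.1. This construction is well known; see Kingman (1967) and Thibaux and Jordan (2007). Lemma A.1, with $g=1-sI\{t\le x\}$ in (2.3), also gives

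$$
EA(x)=A_0(x),\qquad
E\{1-F(x)\}=e^{-H(x)}\prod_{t\in M,\ t\le x}(1-A_0\{t\})=\prod_{[0,x]}(1-dA_0). \tag{2.5}
$$

## 3. The posterior process and Bayes estimators

**3.1. *The posterior under a general Lévy prior.*** Given $\Pi$, let $X_1,\dots,X_n$ be independent with distribution $F$, any missing mass being placed at $\infty$. Let $w_1,\dots,w_n\in[0,\infty]$ be fixed censoring times. We record the $i$th observation as

$$
U_i=X_i\ \text{ if }X_i\le w_i,\qquad U_i=\infty\ \text{ otherwise}.
$$

This carries the same information as the usual pair $T_i=\min(U_i,w_i)$, $\delta_i=I\{U_i<\infty\}$. For finite $t$, put $dN(t)=\#\{i:U_i=t\}$ and $Y(t)=\#\{i:T_i\ge t\}$. Define $L$ by (1.1), with $0^0=1$.

THEOREM 3.1. *Let $A$ be a Lévy process with parameters $(M,H,\rho)$ as in Section 2.1. Given the data, $A$ is almost surely a Lévy process with parameters $(M^*,H,\rho^*)$, where $M^*=M\cup\{t:dN(t)>0\}$ and*

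$$
\rho_t^*(ds)=\begin{cases}
(1-s)^{Y(t)}\rho_t(ds), & t\notin M^*,\\[2pt]
s^{dN(t)}(1-s)^{Y(t)-dN(t)}\rho_t(ds)\big/\rho_t(L), & t\in M^*.
\end{cases} \tag{3.1}
$$

*The normalizing constants are almost surely positive and finite.*

Consider first one individual, and drop the index $i$. Put $q(t,s)=sI\{t\le w\}$. For $0\le x<\infty$ and $0<u\le\infty$, define the test functions

$$
k_x=1-q\,I\{t\le x\},\qquad
\ell_u=\begin{cases}1-q,&t<u,\\ q,&t=u,\\ 1,&t>u.\end{cases} \tag{3.2}
$$

Since $U>x$ means $X>\min(x,w)$, (2.2) gives

$$
P\{U>x\mid\Pi\}=Z(k_x). \tag{3.3}
$$

For a finite set $D\subset(0,\infty)$, let $\mu_D$ be the measure on $(0,\infty]$ consisting of $dH$ and a unit mass at each point of $D\cup\{\infty\}$. Write $D+u$ for $D\cup\{u\}$ when $u$ is finite, and for $D$ when $u=\infty$.

LEMMA 3.1. *If $h$ is a test function with $\rho_t(h)<\infty$ for $t\in D$, then*

$$
\Phi_D(hk_x)=\int_{(x,\infty]}\Phi_{D+u}(h\ell_u)\,\mu_D(du),\qquad 0\le x<\infty. \tag{3.4}
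$$

PROOF. Call the left side $G(x)$. Since $1-hk_x=(1-h)+hq\,I\{t\le x\}$,

$$
G(x)=C\,e^{-\Lambda(x)}\prod_{t\in D}\rho_t(hk_x),\qquad \Lambda(x)=\int_0^x\rho_t(hq)\,dH(t), \tag{3.5}
$$

where $C\in[0,1]$ does not depend on $x$. The function $\Lambda$ is finite and continuous. The product is a right continuous step function of $x$ with steps only in $D$.

Between points of $D$, the chain rule gives

$$
-dG(u)=G(u)\,\rho_u(hq)\,dH(u)=\Phi_{D+u}(h\ell_u)\,dH(u).
$$

The last equality holds because $\ell_u$ and $k_u$ differ only at the single time $t=u$, which is $dH$-null.

At $u\in D$, only the factor with $t=u$ jumps. It falls from $\rho_u(h)$ to $\rho_u(h(1-q))$, that is, by $\rho_u(hq)$. Hence $G(u-)-G(u)=\Phi_D(h\ell_u)$.

Finally, (3.5) shows that $G(u)\to\Phi_D(h\ell_\infty)$ as $u\to\infty$. Now $G(x)$ equals this limit plus the total decrease of $G$ over $(x,\infty)$, and that is (3.4). □

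PROOF OF THEOREM 3.1. For $u_1,\dots,u_j\in(0,\infty]$, put

$$
M_j=M+u_1+\dots+u_j,\qquad L_j=\ell_{1,u_1}\cdots\ell_{j,u_j},\qquad dm_j=\mu_{M_0}(du_1)\cdots\mu_{M_{j-1}}(du_j),
$$

with $M_0=M$ and $L_0=1$. We claim that, for every test function $g$ and every Borel set $B$,

$$
E\big[Z(g);\ (U_1,\dots,U_j)\in B\big]=\int_B\Phi_{M_j}(gL_j)\,dm_j. \tag{3.6}
$$

The factors $\rho_t(gL_j)$, $t\in M_j$, are finite, because $L_j(t,s)\le s$ for $t\in M_j\setminus M$.

For $j=0$ the claim is (2.3). Suppose it holds for some $j<n$. Use in turn (3.3) with conditional independence, the claim for the test function $gk_{j+1,x}$, and Lemma 3.1 with $h=gL_j$:

$$
\begin{aligned}
E\big[Z(g);\ (U_1,\dots,U_j)\in B,\ U_{j+1}>x\big]
&=E\big[Z(gk_{j+1,x});\ (U_1,\dots,U_j)\in B\big]\\
&=\int_B\Phi_{M_j}(gL_jk_{j+1,x})\,dm_j\\
&=\int_{B\times(x,\infty]}\Phi_{M_{j+1}}(gL_{j+1})\,dm_{j+1}.
\end{aligned}
$$

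The sets $B\times(x,\infty]$ determine a finite measure on $(0,\infty]^{j+1}$, so the claim holds for $j+1$.

Now take $j=n$ and $u_i=U_i$. The factor $\ell_{i,U_i}(t,s)$ equals $s$ if individual $i$ is seen to die at $t$. It equals $1-s$ if $i$ is at risk at $t$ and survives it, and 1 otherwise. Thus $L_n=L$ and $M_n=M^*$.

By (3.6) with $g=1$, the density of the data with respect to $m_n$ is $\Phi_{M^*}(L)$, which is therefore almost surely positive. This means that $\rho_t(L)>0$ on $M^*$ and $\int\rho_t(1-L)\,dH<\infty$. Divide the integrand in (3.6) by this density and use $1-gL=(1-L)+(1-g)L$. For each $g$, almost surely,

$$
E[Z(g)\mid\text{data}]=\frac{\Phi_{M^*}(gL)}{\Phi_{M^*}(L)}
=\Big[\prod_{t\in M^*}\frac{\rho_t(gL)}{\rho_t(L)}\Big]\exp\Big\{-\int_0^\infty\rho_t\big((1-g)L\big)\,dH(t)\Big\}. \tag{3.7}
$$

The right side is formula (2.3) for the parameters $(M^*,H,\rho^*)$. These satisfy (2.1), since $\rho_t^*\le\rho_t$ off $M^*$.

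Outside a single null set, (3.7) holds for the countably many variables $Z(g)=\exp\{-\sum_{r=1}^p\theta_rA(x_r)\}$ with rational $\theta_r,x_r\ge0$. Their expectations determine the law of a nonnegative right continuous process, so the theorem follows. □

REMARK 3A. Take $n=1$. With $w_1=x$ and $U_1=\infty$ we get part (i) of Hjort's Theorem 4.1. With $w_1=\infty$ and $U_1=x$ we get part (ii) if $x\in M$ and part (iii) if $x\notin M$. For general $n$, (3.1) is his Theorem 4.2 together with his formula (4.13).

**3.2. *Beta priors.*** It remains to insert (2.4) in (3.1).

COROLLARY 3.1. *If $A\sim\mathrm{beta}\{c,A_0\}$ as in Section 2.2, then, given the data,*

$$
A\sim\mathrm{beta}\{c+Y,\hat A\},\qquad \hat A(x)=\int_{(0,x]}\frac{c\,dA_0+dN}{c+Y}.
$$

*The posterior means of $A(x)$ and $F(x)$ are $\hat A(x)$ and $1-\prod_{[0,x]}(1-d\hat A)$.*

PROOF. Off $M^*$, the posterior Poisson mean measure is

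$$
\rho_t^*(ds)\,dH=(c+Y)\,s^{-1}(1-s)^{c+Y-1}\,ds\cdot\frac{c\,dH}{c+Y},
$$

and the last factor is the continuous part of $d\hat A$.

The jump times of $\hat A$ are the points of $M^*$. At such a point, multiplying either line of (2.4) by $L$ and normalizing gives

$$
\rho_t^*=\text{beta}\big(cA_0\{t\}+dN,\ c(1-A_0\{t\})+Y-dN\big).
$$

This includes the degenerate case $A_0\{t\}=1$, where $\rho_t(L)>0$ forces $Y=dN$. The two parameters equal $(c+Y)\hat A\{t\}$ and $(c+Y)(1-\hat A\{t\})$, as required. The means follow from (2.5). □

These statements are Hjort's Corollary 4.1 and Theorem 4.3.

REMARK 3B. Where $c(t)=0$, define $\rho_t$ to be the unit mass at 1 if $t\notin M$, and the Bernoulli distribution with mean $A_0\{t\}$ if $t\in M$. These are the limiting forms of (2.4), and they preserve (2.5). The corollary still holds, with $c/(c+Y)$ read as 1 when $c=Y=0$.

Indeed, at such a $t$ nothing is updated if $Y(t)=0$. If $Y(t)>0$ and $t\notin M^*$, both $\rho_t^*$ and $c/(c+Y)$ vanish. If $Y(t)>0$ and $t\in M^*$, then $\rho_t(L)>0$ forces $dN(t)$ to be 0 or $Y(t)$. Accordingly $\rho_t^*$ is the unit mass at 0 or at 1, which is beta$(dN,Y-dN)$.

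One could instead read the first line of (2.4) literally, as $\rho_t=0$ when $c(t)=0$. The mean formulae may then fail. Conjugacy still holds, because almost surely no death occurs at such a time and $\rho_t^*=0$ there.

## 4. Proportional hazards regression

Let individual $i$ have a nonrandom, measurable, locally bounded covariate $z_i(t)$, and put $r_i(t)=\exp\{\beta z_i(t)\}$. In the Cox model the factor $1-s$ in (2.2) becomes $(1-s)^{r_i(t)}$ for this individual. Thus (3.3) holds with

$$
q_i(t,s)=\{1-(1-s)^{r_i(t)}\}\,I\{t\le w_i\}\le\max\{1,r_i(t)\}\,s.
$$

The derivation of (3.6) and (3.7) used only that each $q_i$ is a test function with $\rho_t(q_i)$ finite and locally $dH$-integrable. Hence, given $\beta$ and the data, $A$ is again a Lévy process. Each $\rho_t$ is multiplied by

$$
L_\beta(t,s)=(1-s)^{R(t)-\Delta(t)}\prod_{i:\,U_i=t}\{1-(1-s)^{r_i(t)}\}
$$

and is normalized if $t\in M^*$. Here $R(t)=\sum_{i:T_i\ge t}r_i(t)$ and $\Delta(t)=\sum_{i:U_i=t}r_i(t)$. Ties are allowed.

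The measure $m_n$ does not involve $\beta$. So if $\beta$ has prior $\pi$ and is independent of $A$, its posterior is proportional to $\Phi_{M^*}(L_\beta)\,\pi(d\beta)$.

Suppose in particular that $A\sim\text{beta}\{c,A_0\}$ with $c$ positive and $A_0$ continuous, and that the death times are distinct. The digamma function satisfies $\int_0^1s^{-1}\{(1-s)^{a-1}-(1-s)^{b-1}\}\,ds=\psi(b)-\psi(a)$ for $a,b>0$. Therefore

$$
\Phi_{M^*}(L_\beta)=\exp\Big[-\int_0^\infty c\,\{\psi(c+R)-\psi(c)\}\,dA_0\Big]\prod_{t\in M^*}c\,\{\psi(c+R)-\psi(c+R-\Delta)\}.
$$

This gives the posterior of $\beta$ reported in Hjort's Section 6. See Kim and Lee (2003) for an earlier treatment of general Lévy priors in this model.

## 5. Further remarks

**5A. *Censoring that depends on the observed deaths.*** Suppose that, for each set $J$ of individuals, the event that exactly those in $J$ are seen to die has the form

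$$
\{X_J\in B_J,\ \ X_i>w_{i,J}(X_J)\text{ for }i\notin J\},
$$

where $B_J\subset(0,\infty)^J$ is a Borel set and the censoring times $w_{i,J}$ are finite, nonnegative and measurable. The data are $(J,X_J)$. An example is a study that stops at the $r$th death or at a fixed date, whichever comes first.

Theorem 3.1 remains true. Write (3.6) for the uncensored sample, listing the members of $J$ first. Integrate out the other variables over $(w_{i,J},\infty]$, last to first, by reading (3.4) from right to left. Each $\ell_{i,u_i}$ with $i\notin J$ is replaced by $k_{i,w_{i,J}}$. The integrand becomes $\Phi_{M^*}(gL)$, and (3.7) follows as before.

**5B. *Relation to earlier formulae.*** The expression $E[Z(g);X>x]=\Phi_M(gk_x)$, for exponential $g$, is Hjort's Lemma A.3. Here it is an instance of (2.3). Our Lemma 3.1 contains the identity that he leaves to the 1984 report, which I have not seen.

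For $g=1$, formula (3.6) is the known marginal law of the sample; compare James [(2006), Lemma 5.2] and Dempsey and McCullagh [(2014), Section 5.1]. Allowing an arbitrary $g$ does two jobs. It absorbs the survival factor of the next individual, which makes the induction work, and it identifies the posterior at the end.

**5C. *Scope.*** The proof depends on the ordering of time, which makes $P\{U>x\mid\Pi\}$ a product over jumps. James's calculus also applies to models without this feature, and is not replaced there. Hjort's extension to Markov chains, in his Section 5, has not been treated here.

## APPENDIX

The following standard facts are included to keep the paper self-contained.

LEMMA A.1. *Under (2.1), the point set $\Pi$ exists and satisfies (2.3). The process $A$ has independent increments, and*

$$
EA(x)=\sum_{t\in M,\ t\le x}\rho_t(s)+\int_0^x\rho_t(s)\,dH(t).
$$

*Almost surely, $A$ is finite and right continuous with jumps at most 1, and $F$ is a possibly defective distribution function with $F(0)=0$.*

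PROOF. By (2.1), the measure $\nu(dt,ds)=\rho_t(ds)\,dH(t)$ is finite on each set $(0,p]\times(1/p,1]$. Write it as a countable sum of measures $\nu_j$ with masses $\lambda_j\in(0,\infty)$. Independently for each $j$, draw a Poisson$(\lambda_j)$ number of independent points from $\nu_j/\lambda_j$. The product of $g$ over the $j$th batch has expectation

$$
\sum_{k\ge0}\frac{e^{-\lambda_j}}{k!}\Big(\int g\,d\nu_j\Big)^k=\exp\Big\{-\int(1-g)\,d\nu_j\Big\}.
$$

Multiply over $j$, using bounded convergence, and include the independent points $(t,S_t)$, $t\in M$. This gives (2.3). For $g=e^{-\theta(t)s}$ the formula factorizes over disjoint time intervals, so the increments of $A$ are independent.

The sum of a function $f\ge0$ over the $j$th batch has mean $\int f\,d\nu_j$. This gives $EA(x)$, which is finite. Hence $A$ is almost surely finite everywhere, and it is right continuous by dominated convergence.

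Because $H$ is continuous, the times of the points drawn have atomless distributions. They are therefore almost surely distinct and outside $M$. The jumps of $A$ are thus the individual values $s\le1$, and the product integral of the pure jump function $A$ is the product in (2.2). Finally, $F(0)=0$, $F\le1$, and $0\le F(y)-F(x)\le A(y)-A(x)$ for $x\le y$. So $F$ is nondecreasing and right continuous. □
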